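# How many filters does a convolutional kernel need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-layer convolutional kernels arise as tangent kernels of networks with infinitely many filters. On the hypercube, Misiakiewicz and Mei showed that their reproducing kernel Hilbert space (RKHS) is an explicit finite-dimensional space of local functions. We ask at which finite width this space is reached. For patches of size $q$, global pooling and any analytic activation with nonzero derivatives at the origin, we prove that $N$ generic filters give an RKHS of dimension exactly $\min\{N(q+1),\,2^{q-1}+1\}$. The corresponding formula holds for every pooling window once $q$ is at least logarithmic in the image size. For the activation $t^\ell$, real inputs and global pooling, the dimension is exactly $\min\{Nq,\binom{q+\ell-2}{\ell-1}\}$. This is a convolutional Alexander–Hirschowitz theorem, and unlike the classical theorem it has no exceptions. It implies that about $q/2$ generic signals of length $q$ are determined by their mixed autocorrelations up to order three, as expected in multi-target detection.

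## 1 Introduction

Convolutional networks are often analyzed through their neural tangent kernels, which describe training near initialization when the number of filters is infinite [JGH18]. This limit separates the effect of the architecture from the effect of width. It does not say how the first determines the need for the second.

Let $x$ be a signal with $d$ pixels, indexed cyclically, and let $x_{(k)}=(x_k,\dots,x_{k+q-1})$ be its $k$-th patch. Throughout, $2\le q\le d/2$. A convolutional layer with $N$ filters $w_i\in\mathbb R^q$, followed by average pooling over windows of length $\omega\le d$, computes

$$f(x)=\sum_{i=1}^N\sum_{k=1}^d a_{ik}\sum_{s=1}^{\omega}\sigma\big(\langle w_i,x_{(k+s)}\rangle\big).\tag{CNN}$$

As $N\to\infty$, its normalized tangent kernel converges to a kernel of the form

$$H^{\rm CK}_\omega(x,y)=\frac1{d\omega}\sum_{k=1}^d\sum_{s,s'=1}^{\omega}h\big(\langle x_{(k+s)},y_{(k+s')}\rangle/q\big).$$

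Misiakiewicz and Mei [MM21] diagonalized this kernel on the hypercube $\{-1,1\}^d$. Their results depend on the overlap between patches. A single patch carries $2^q$ monomials, but translated monomials belong to several patches. The RKHS therefore has dimension only $d2^{q-1}+1$ without pooling, and $2^{q-1}+1$ with global pooling ($\omega=d$). For the same reason, the sample size needed to learn degree $\ell$ scales as $q^{\ell-1}$ rather than $q^\ell$.

The question of this paper is: *how many filters does it take for the tangent kernel of (CNN) to have the same RKHS as its limit?*

Counting parameters gives a lower bound, but such counts can be far from the truth. A fully-connected quadratic network on $\mathbb R^q$ has enough parameters with $\lceil (q+1)/2\rceil$ neurons, yet needs $q$ of them. In (CNN), overlap also identifies many features of each filter with one another, which could create further dependencies. We show that with global pooling there are none.

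### 1.1 Summary of main results

Let $m=d+1-\gcd(\omega,d)$ be the number of spatial frequencies that survive pooling. Thus $m=d$ without pooling and $m=1$ with global pooling.

**General activations.** On the hypercube, each filter adds $m+q$ dimensions to the RKHS until all $m2^{q-1}+1$ are present (Theorem 1). This is exact for global pooling, and for every $\omega$ when $2^q\ge 6d^2$. In all remaining cases it holds for all but at most $q$ values of $N$.

**Polynomial activations.** With $\sigma(t)=t^\ell$, real inputs and global pooling, the required width is exactly $\lceil\binom{q+\ell-2}{\ell-1}/q\rceil$ (Theorem 2). For fixed $\ell\ge3$ we determine it up to a factor $1+O(1/q)$ for every $\omega$, also on the hypercube (Corollary 1).

**Identifiability.** For $\ell\ge3$, a globally pooled network determines its filters at almost every width below this threshold (Theorem 3).

| Degree $\ell\ge3$ | Fully connected | No pooling | Local pooling | Global pooling |
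|---|---|---|---|---|
| Samples [MM21] | $d^\ell$ | $dq^{\ell-1}$ | $dq^{\ell-1}/\omega$ | $q^{\ell-1}$ |
| Filters | $d^{\ell-1}$ [AH95] | $q^{\ell-1}$ | $q^{\ell-1}$ | $q^{\ell-2}$ |

*Table 1: Order of the sample size needed to fit a local cyclic polynomial, and of the width needed to reach the whole degree-$\ell$ RKHS.*

Two features of the setting should be kept in mind.

**Generic parameters.** The results hold for Lebesgue-almost every parameter, hence almost surely under Gaussian initialization. They do not cover the discrete initialization of [MM21].

**Function spaces.** We determine the dimension of the finite-width RKHS and when it equals its limit as a set. We do not compare the two norms.

Section 2 states the results, Section 3 gives examples, and Section 4 lists open problems. Proofs are in Appendices A–C, and the cited theorems are stated in Appendix D.

### 1.2 Related work

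For shallow fully-connected networks with activation $t^\ell$, our question is answered by the Alexander–Hirschowitz theorem [AH95, BO08], as observed in [KTB19]. On the hypercube, the closest results are the secant dimensions of $(\mathbb P^1)^k$ [CGG11] and the dimension of restricted Boltzmann machines [MoM17]. We use [AH95] and [CGG11] as inputs. Pooling applies a specific linear projection to the varieties studied there, so these theorems do not apply directly. Invertibility of fully-connected tangent kernels on a finite sample is studied in [MZ22, MT24].

The dimensions of linear and polynomial convolutional networks are computed in [KMMT22, SMK24], and those of group-convolutional networks in [HPL26]. These works treat deep networks with one filter per layer. For several channels, [SHS23] bounds the rank of the Hessian of linear convolutional networks. We know of no earlier exact dimension formula for a nonlinear layer with many overlapping filters. For $\ell=2$ and global pooling, the fact that one filter reaches an open set of functions is classical spectral factorization.

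Globally pooled polynomial networks are mixtures of aperiodic autocorrelations. In multi-target detection, Bendory et al. [BBLLS19] proved identifiability of one signal. They showed that at most about $q/2$ signals can be recovered from three autocorrelations, and expected this number to be attainable. For periodic autocorrelations, see [BBLS18].

Specializing points and splitting the ambient space is a standard method for secant varieties [AH95, AOP09]. Lemma 2 adapts it, and [BCC11] has a similar estimate for Segre–Veronese varieties. Two arguments are specific to convolution: the shifted pairs of Lemma 1, and the replacement of the shift by an arbitrary nilpotent matrix in Appendix C.

## 2 Main results

### 2.1 Pooling and the finite-width RKHS

Let $T$ be the cyclic shift, $(T\alpha)_k=\alpha_{k-1}$. Then (CNN) reads

$$f=\sum_{i=1}^NF(\alpha_i,w_i),\qquad F(\alpha,w)(x)=\sum_{k=1}^d\alpha_k\,\sigma(\langle w,x_{(k)}\rangle),$$

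where each $\alpha_i$ ranges over $A=\operatorname{range}(T+\dots+T^\omega)$. For a $d$-th root of unity $\rho$, the sum $\rho+\dots+\rho^\omega$ vanishes exactly when $\rho^\omega=1$ and $\rho\ne1$. Hence $\dim A=m$. We only use that $A$ is shift-invariant and contains the constant vectors, so weighted pooling is covered as well.

The tangent kernel at a given parameter is $\langle\nabla f(x),\nabla f(y)\rangle$. Its RKHS $\mathcal H_N$ is the span of the partial derivatives of $f$ with respect to the parameters. It is contained in

$$\mathcal H_\infty=\operatorname{span}\{F(\alpha,w):\alpha\in A,\ w\in\mathbb R^q\}.$$

For analytic $\sigma$ and Gaussian initialization, $\mathcal H_\infty$ is the RKHS of the infinite-width kernel whenever that kernel is defined. Let $N_*$ be the least width at which $\mathcal H_N=\mathcal H_\infty$ for almost every parameter.

This width also governs the nonlinear network. If $N<N_*$, the functions (CNN) form a null subset of $\mathcal H_\infty$, by Sard's theorem. If $N=N_*$, they contain an open set. Taking differences and rescaling, as in [BT15], shows that $2N_*$ filters represent every function of $\mathcal H_\infty$ exactly.

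### 2.2 General activations on the hypercube

**Assumption 1.** The function $\sigma$ is real analytic on $\mathbb R$, and $\sigma^{(k)}(0)\ne0$ for $0\le k\le q$.

Any non-polynomial analytic activation, such as the sigmoid, softplus or GELU, satisfies this after its argument is shifted by a constant outside a discrete set.

**Theorem 1 (Finite-width RKHS on the hypercube).** *Let $x\in\{-1,1\}^d$ and let $\sigma$ satisfy Assumption 1. Then $\dim\mathcal H_\infty=m2^{q-1}+1$. If $m=1$ or $2^q\ge8q(m+q)$, then for every $N$ and almost every parameter,*

$$\dim\mathcal H_N=\min\{N(m+q),\ m2^{q-1}+1\}.\tag{1}$$

*For any other $(m,q)$, equation (1) holds for all but at most $q$ values of $N$.*

Since $8q(m+q)\le6d^2$, the condition holds for large $d$ throughout the regime $q\ge d^\delta$ of [MM21]. In that regime,

$$N_*=\Big\lceil\frac{m2^{q-1}+1}{m+q}\Big\rceil.$$

For regression, take an isotropic Gaussian target $f_\star\in\mathcal H_\infty$, independent of the network, with $\mathbb E\|f_\star\|_{L^2}^2=1$. Its mean squared distance to $\mathcal H_N$ is exactly

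$$\Big(1-\frac{N(m+q)}{m2^{q-1}+1}\Big)_+ .$$

This bounds the expected test error of the finite-width kernel from below at every sample size. For $N\ge N_*$, ridgeless regression gives the same predictor at finite and infinite width as soon as the sample determines the functions of $\mathcal H_\infty$.

### 2.3 Polynomial activations

To isolate a single degree, take $\sigma(t)=t^\ell$. Rescaling $w_i$ can be absorbed into $\alpha_i$, so each filter has $m+q-1$ effective parameters. Set

$$D=\binom{q+\ell-2}{\ell-1}.$$

**Theorem 2 (Convolutional Alexander–Hirschowitz theorem).** *Let $x\in\mathbb R^d$ and $\sigma(t)=t^\ell$ with $\ell\ge2$. Then $\dim\mathcal H_\infty=mD$. With global pooling, for all $q,\ell,N$ and almost every parameter,*

$$\dim\mathcal H_N=\min\{Nq,\ D\}.$$

*With arbitrary pooling, $\dim\mathcal H_N=\min\{N(m+q-1),\,mD\}$ almost everywhere, for all but at most $\min\{m-1,q-2\}$ values of $N$.*

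The proof degenerates the pooled network to a fully-connected network of degree $\ell-1$ on a single patch. That network is rank deficient in one infinite family of cases and in four sporadic cases. We then show that convolution removes each deficiency.

**Corollary 1 (Width at fixed degree).** *Fix $\ell\ge3$ and $\sigma(t)=t^\ell$. On $\mathbb R^d$ and on $\{-1,1\}^d$, uniformly in $d$ and $\omega$,*

$$N_*=\big(1+O(1/q)\big)\,\frac{m}{m+q}\cdot\frac{q^{\ell-1}}{(\ell-1)!}.$$

Local average pooling has $m>d/2\ge q$. It therefore changes $N_*$ by at most a constant factor, whereas global pooling saves a factor of order $q$.

**Downsampling.** Take $\omega=1$ and keep only every $\Delta$-th patch, where $\Delta$ divides $d$ and $\Delta\le q$. On $\mathbb R^d$ we then have (Appendix A.3)

$$\frac{D_\Delta}{1+q\Delta/d}\le N_*\le D_\Delta,\qquad D_\Delta=\binom{q+\ell-1}{\ell}-\binom{q-\Delta+\ell-1}{\ell}.\tag{2}$$

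For fixed $\ell$ and $\Delta\ll\min\{q,d/q\}$, this gives $N_*\sim\Delta D$. Reducing the overlap multiplies the required width by the stride.

### 2.4 Identifiability of the filters

**Theorem 3 (Identifiability).** *Let $x\in\mathbb R^d$, $\sigma(t)=t^\ell$ with $\ell\ge3$, and $\omega=d$. Suppose $(N+1)q\le D$. For almost every parameter, $f$ determines the $N$ summands $F(\alpha_i,w_i)$ up to order, and each summand determines $w_i$ up to scale.*

Identifiability is impossible when $Nq>D$, so at most one width is left undecided.

For $z\in\mathbb R^q$, padded with zeros, define its autocorrelation of order $\ell$ by

$$\Phi_\ell(z)=\Big(\sum_tz_tz_{t+j_2}\cdots z_{t+j_\ell}\Big)_{0\le j_2\le\dots\le j_\ell<q}.$$

**Corollary 2 (Multi-target detection).** *Let $K\le(q-1)/2$. Almost every collection of signals $z_1,\dots,z_K\in\mathbb R^q$ and densities $\gamma_1,\dots,\gamma_K>0$ is determined, up to order, by $\sum_i\gamma_i\Phi_2(z_i)$ and $\sum_i\gamma_i\Phi_3(z_i)$.*

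These mixtures are observable in the model of [BBLLS19] when the noise level is known. The parameter count in Section 4.3 of that paper forces $K<q/2+2$.

## 3 Examples

For $q=9$ and global pooling, the RKHS on the hypercube has dimension $257$. It is reached with exactly $26$ filters, whatever the image size. A model that trains only the output weights needs $257$.

For $q=16$ and $d=256$, Theorem 1 gives the following widths.

| Pooling window $\omega$ | $1$ | $16$ | $256$ |
|---|---|---|---|
| $N_*$ | $30841$ | $30728$ | $1928$ |

For cubics with global pooling, $N_*=\lceil(q+1)/2\rceil$. The quadratic network to which this model degenerates needs $q$ neurons.

## 4 Discussion and future work

With global pooling, the parameter count gives the exact dimension at every width, both on the hypercube and at each polynomial degree. For other pooling windows, Theorems 1 and 2 leave a short range of widths undecided, and we know of no counterexample there. Exact formulas with downsampling, several input channels or two-dimensional patches remain open, as does the ReLU case. The main statistical question is how far above $N_*$ one must go for the eigenvalues of the finite-width kernel to be comparable to those of [MM21].

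## A Details from the main text

### A.1 Notations

Filter coordinates are indexed from $0$. We work over $\mathbb C$, and allow $A\subseteq\mathbb C^d$ to be any $T$-invariant subspace of dimension $m\ge1$. It is a direct sum of $m$ eigenlines $A_\rho$ of $T$, with distinct eigenvalues $\rho$.

"General" means outside a proper algebraic subset. Finitely many general conditions on the same parameters can be imposed together. When $A$ is defined over $\mathbb R$, they hold at almost every real parameter.

Let $G:A\times\mathbb C^k\to Z$ be a polynomial map that is linear in its first argument and whose values span $Z$. The *tangent space* of $G$ at $(\alpha,v)$ is the image of its differential. It contains $G(\alpha',v)$ for every $\alpha'\in A$. Let $r_G(N)$ be the largest dimension of a sum of $N$ tangent spaces. This maximum is attained at general points.

### A.2 Two lemmas

A *shifted pair* of $G$ is a pair of vectors

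$$G(\alpha,v_0,\dots,v_{k-1}),\qquad G(T\alpha,v_1,\dots,v_k).$$

The two vectors share almost all their parameters, yet they behave like two unrelated values of $G$.

**Lemma 1 (Shifted pairs).** *Let $\Sigma\subseteq Z$ be a subspace.*

*(a) Together with $n$ general values of $G$, it spans a space of dimension $\min\{\dim Z,\dim\Sigma+n\}$.*

*(b) Together with $n$ general shifted pairs, it spans a space of dimension $\min\{\dim Z,\dim\Sigma+2n\}$.*

*Proof.* Part (a) holds because no proper subspace contains all values of $G$. For (b), it suffices to treat $n=1$. By (a) and passage to the quotient, we may assume $\Sigma=0$ and $\dim Z\ge2$.

Suppose every shifted pair is linearly dependent. The rational map $\varphi=[G]$ to the projective space $\mathbb P(Z)$ then satisfies

$$\varphi(\alpha,v_0,\dots,v_{k-1})=\varphi(T\alpha,v_1,\dots,v_k).$$

The right side does not involve $v_0$, so $\varphi$ does not depend on its first $v$-argument. Then the right side does not involve $v_1$, so $\varphi$ does not depend on its second $v$-argument, and so on. Hence $\varphi(\alpha,v)=[L\alpha]$, where $L=G(\cdot,v^*)$ for a general $v^*$. The linear map $L$ is onto $Z$, so its rank is at least two.

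Let $\lambda_i$ and $\mu_i$ be the coordinates of $L$ and $LT$. These linear forms satisfy $\lambda_i\mu_j=\lambda_j\mu_i$. Since $\lambda_1,\lambda_2$ are independent, $\lambda_1$ divides $\mu_1$, say $\mu_1=c\lambda_1$. It follows that $LT=cL$. The eigenvalues of $T$ are simple, so $T-c$ has rank at least $m-1$ on $A$. Thus $L$ has rank at most one, a contradiction. ∎

Let $G_\rho$ be the restriction of $G$ to $A_\rho\times\mathbb C^k$. Let $Z_\rho$ be the span of its values and $z_\rho=\dim Z_\rho$. Write $z_-=\min_\rho z_\rho$ and $z_+=\max_\rho z_\rho$.

**Lemma 2 (Splitting over frequencies).** *Suppose $Z=\bigoplus_\rho Z_\rho$, and that for some $p\ge1$ we have $r_{G_\rho}(n)=\min\{n(p+1),z_\rho\}$ for all $n$ and $\rho$.*

*(a) If $N+p\lceil N/m\rceil\le z_-$, then $r_G(N)\ge N(m+p)$. This applies whenever $N(m+p)+p(m-1)\le mz_-$.*

*(b) If $N+p\lfloor N/m\rfloor\ge z_+$, then $r_G(N)=\dim Z$.*

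*(c) At most $p-1+z_+-z_-$ values of $N$ satisfy neither condition. If $z_+=z_-$, there are also at most $m-1$ such values.*

*Proof.* Write $N=\sum_\rho N_\rho$ with each $N_\rho\in\{\lfloor N/m\rfloor,\lceil N/m\rceil\}$. Give $N_\rho$ of the points a nonzero $\alpha\in A_\rho$, and take all the $v$'s general. The sum of the tangent spaces then contains $N_\rho$ general tangent spaces of $G_\rho$ and $N-N_\rho$ general values of $G_\rho$. By Lemma 1(a),

$$r_G(N)\ge\sum_\rho\min\{z_\rho,\ N+pN_\rho\}.$$

This gives (a) and (b).

For the remaining $N$, the strictly increasing integer $N+p\lfloor N/m\rfloor$ lies in $[z_--p+1,\,z_+-1]$. These $N$ are consecutive, and none is a multiple of $m$ when $z_+=z_-$. This gives (c). ∎

### A.3 Downsampling

In the setting of (2), $\alpha$ ranges over the vectors supported on multiples of $\Delta$. This space splits into $d/\Delta$ eigenlines of $T^\Delta$ with distinct eigenvalues, and $\mathcal H_\infty$ splits accordingly.

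On one eigenline, the values of $F$ span a space with one basis vector for each degree-$\ell$ monomial on a patch, modulo translation by $\Delta$. Each class has a unique representative involving one of the first $\Delta$ pixels, so there are $D_\Delta$ classes. Hence $D_\Delta$ general filters span every summand, using only the derivatives in $\alpha$. The lower bound follows from $N_*(d/\Delta+q)\ge(d/\Delta)D_\Delta$.

## B Finite-width RKHS on the hypercube

### B.1 A product model

Define

$$G_q(\alpha,w)(x)=\sum_{k=1}^d\alpha_k\prod_{j=0}^{q-1}(1+w_jx_{k+j}).$$

Since $q\le d/2$, each nonconstant multilinear monomial supported in a patch is uniquely of the form $x^{k+S}$ with $0\in S\subseteq\{0,\dots,q-1\}$. For fixed $S$, the coefficients of these monomials in $G_q$, indexed by $k$, form the vector

$$\sum_{t=0}^{q-1-\max S}w^{S+t}\,T^t\alpha\ \in A.\tag{3}$$

The constant term is $\sum_k\alpha_k$. Set $\iota=1$ if $A$ contains the constant vectors, and $\iota=0$ otherwise.

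Extracting the coefficients of $w^\emptyset$ and of the $w^S$ with $0\in S$ shows that the values of $G_q$ span

$$E_q=\mathbb C^\iota\oplus\bigoplus_{S\ni0}A,\qquad \dim E_q=m2^{q-1}+\iota.$$

This space splits over frequencies as required in Lemma 2. Write $r_q=r_{G_q}$.

**Proposition 1.** *If $m=1$ or $2^q\ge8q(m+q)$, then $r_q(N)=\min\{N(m+q),\,m2^{q-1}+\iota\}$ for all $N$.*

*Proof.* The case $q=1$ is immediate, so let $q\ge2$. Put $e=m+q$ and $M=m2^{q-2}$. Only the lower bound needs proof. It suffices to prove it at

$$N_-=\lfloor2M/e\rfloor\qquad\text{and}\qquad N_+=N_-+1,$$

because independence passes to smaller $N$ and spanning passes to larger $N$. We first treat $m=1$ by induction on $q$, and then general $m$.

**Step 1. Three kinds of filters.** Let

$$U_k(\alpha,v)=\alpha\otimes(1,v_1)\otimes\dots\otimes(1,v_k),\qquad s_k=r_{U_k}.$$

The quotient $E_q/E_{q-1}$ corresponds to the sets $S$ containing both $0$ and $q-1$, and has dimension $M$. Let $\pi_q$ be the quotient map. Directly from the definition,

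$$G_q(\alpha,(v,0))=G_{q-1}(\alpha,v),\qquad G_q(\alpha,(0,v))=G_{q-1}(T\alpha,v),$$

$$\pi_qG_q(\alpha,w)=w_0w_{q-1}\,U_{q-2}(\alpha,w_1,\dots,w_{q-2}).$$

We use three kinds of filters. In each, $\alpha$ and all unspecified coordinates are general.

- **Long:** $w$ is general. The tangent space projects under $\pi_q$ onto a general tangent space of $U_{q-2}$. It also contains $G_q-w_{q-1}\partial_{w_{q-1}}G_q$ and $G_q-w_0\partial_{w_0}G_q$. Since $G_q$ is affine in each $w_j$, these form a general shifted pair of $G_{q-1}$.

- **Medium:** $w_{q-1}=0$. The tangent space contains a general tangent space of $G_{q-1}$. The derivative in $w_{q-1}$ projects under $\pi_q$ to a nonzero multiple of a general value of $U_{q-2}$.

- **Short:** $w_0=w_{q-1}=0$, for $q\ge3$. The tangent space lies in $E_{q-1}$ and contains a general tangent space of $G_{q-2}$. Under $\pi_{q-1}$, the derivatives in $w_0$ and $w_{q-1}$ become $w_{q-2}U_{q-3}(\alpha,w_1,\dots,w_{q-3})$ and $w_1U_{q-3}(T\alpha,w_2,\dots,w_{q-2})$. Up to nonzero factors, this is a general shifted pair of $U_{q-3}$.

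**Step 2. Two recursions.** Any subspace $V\subseteq E_q$ satisfies $\dim V=\dim\pi_qV+\dim(V\cap E_{q-1})$. Take $a$ long, $b$ medium and $c$ short filters. Lemma 1 gives

$$r_q(a+b+c)\ge\min\{M,\ s_{q-2}(a)+b\}+\min\{M+\iota,\ t(b,c)+2a\}.\tag{4}$$

Here $t(b,c)$ is the general dimension of the sum of $b$ tangent spaces of $G_{q-1}$ and the tangent spaces of $c$ short filters. In particular, $t(b,0)=r_{q-1}(b)$.

To bound $t(b,c)$, repeat the argument in $E_{q-1}$. Make $a'$ of the $b$ filters long and the others medium, relative to patch size $q-1$. Then

$$t(b,c)\ge\min\{\tfrac M2,\ s_{q-3}(a')+b-a'+2c\}+\min\{\tfrac M2+\iota,\ r_{q-2}(b-a'+c)+2a'\}.\tag{5}$$

**Step 3. The cases $m=1$, $q\le9$.** By Theorem B, $s_k(a)=\min\{a(k+1),2^k\}$, except that $s_4(3)=14$. Each entry below gives a choice of $(a,b,c)$, followed by the two quantities $s_{q-2}(a)+b$ and $t(b,c)+2a$ in (4). The values of $r_{q-1}$ come from the preceding row.

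| $q$ | $M$ | $N_-$ | At $N_-$ | At $N_+$ |
|---|---|---|---|---|
| 2 | 1 | 0 | – | $(1,0,0)$: 1, 2 |
| 3 | 2 | 1 | $(1,0,0)$: 2, 2 | $(2,0,0)$: 2, 4 |
| 4 | 4 | 1 | $(1,0,0)$: 3, 2 | $(1,1,0)$: 4, 6 |
| 5 | 8 | 2 | $(1,1,0)$: 5, 7 | $(2,1,0)$: 9, 9 |
| 6 | 16 | 4 | $(2,2,0)$: 12, 16 | $(3,2,0)$: 16, 18 |
| 7 | 32 | 8 | $(5,2,1)$: 32, 32 | $(5,4,0)$: 34, 38 |
| 8 | 64 | 14 | $(8,6,0)$: 62, 64 | $(9,6,0)$: 69, 66 |
| 9 | 128 | 25 | $(14,11,0)$: 123, 127 | $(15,11,0)$: 131, 129 |

For $q=7$ we used (5) with $a'=2$, which gives $t(2,1)\ge12+10=22$.

At $N_-$, both quantities are at most $M$ and they sum to $N_-(q+1)$. At $N_+$, they are at least $M$ and $M+1$ respectively. This proves these cases for both values of $\iota$.

**Step 4. Choosing $a,b,c$ in the remaining cases.** Now assume $2^q\ge8qe$. This forces $q\ge10$, and it includes all cases with $m=1$ and $q\ge10$. We have

$$M/e\ge2mq\ge2(e-1),\qquad e\ge11.$$

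For $N\in\{N_-,N_+\}$, set

$$a=\Big\lceil\frac{M-N}{e-3}\Big\rceil,\qquad c=a(e-3)-(M-N),\qquad n=N-a,\qquad b=n-c.$$

Then $a\ge0$, $0\le c\le e-4$, and $a(e-2)+b=M$.

We have $n(e-3)=N(e-2)-M-c$ and $|N-2M/e|\le1$. Therefore

$$\frac Me(e-4)-2(e-3)\ \le\ n(e-3)\ \le\ \frac Me(e-4)+e-2.$$

The upper bound gives $n\le M/e$. The lower bound gives $n\ge2mq\frac{e-4}{e-3}-2$. This is at least $\frac74mq-2\ge mq$. Since $mq\ge e-1$, it is also at least $2(e-4)$. Thus

$$ne\le M,\qquad n\ge mq\ge e-1,\qquad n\ge2c.\tag{6}$$

Put $a'=\lceil n/2\rceil$ and $n'=\lfloor n/2\rfloor$. By (6), $a'\le b$, and $n'=b-a'+c$.

**Step 5. Evaluating the recursions.** From (6),

$$b\ge mq-(e-4)\ge(q-2)(m-1),\qquad a'(e-3)\le\tfrac M2-n,\qquad n'(e-2)\le\tfrac M2-n.$$

Together with $a(e-2)=M-b$ and $n\ge mq$, these inequalities allow three applications of Lemma 2(a):

$$s_{q-2}(a)=a(e-2),\qquad s_{q-3}(a')=a'(e-3),\qquad r_{q-2}(n')=n'(e-2).$$

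For the first two, the single-frequency hypothesis of Lemma 2 is Theorem B with $k\ge7$. For the third, it is the case $m=1$ of the proposition at patch size $q-2$.

Both minima in (5) equal their second argument, because

$$a'(e-3)+b-a'+2c\le a'(e-3)+2n'\le\tfrac M2,\qquad n'(e-2)+2a'\le\tfrac{ne}2\le\tfrac M2.$$

Adding the two terms of (5) gives $t(b,c)\ge b(e-1)+ce=Ne-M-2a$. Finally, (4) gives

$$r_q(N)\ge M+\min\{M+\iota,\ Ne-M\}=\min\{2M+\iota,\ Ne\}.\qquad∎$$

### B.2 Proof of Theorem 1

**Step 1. Reduction to the product model.** For $u$ uniform on $\{-1,1\}^q$, let $c_S(w)=\mathbb E[\sigma(\langle w,u\rangle)u^S]$. The Fourier coefficients of $F(\alpha,w)$ are given by (3), with $c_{S+t}(w)$ in place of $w^{S+t}$. Hence $\mathcal H_\infty\subseteq E_q$, with $\iota=1$. This gives the upper bound in (1).

In the Taylor expansion of $c_S$ at zero, all terms of degree below $|S|$ vanish. The term of degree $|S|$ is $\sigma^{(|S|)}(0)w^S$. Let $\Lambda_\varepsilon$ be the invertible map of $E_q$ that multiplies monomials of degree $k$ by $\varepsilon^{-k}/\sigma^{(k)}(0)$. Then

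$$\Lambda_\varepsilon F(\alpha,\varepsilon w)\longrightarrow G_q(\alpha,w)\qquad(\varepsilon\to0),$$

locally uniformly and together with first derivatives.

**Step 2. Conclusion.** Choose a real parameter at which the product model has rank $r_q(N)$. Rank is lower semicontinuous, so $\dim\mathcal H_N\ge r_q(N)$ once the filters are multiplied by a small $\varepsilon$. The corresponding Jacobian minor is a nonzero real analytic function of the parameters. The inequality therefore holds almost everywhere.

Proposition 1 now gives (1) under the stated condition. For other $(m,q)$, apply Lemma 2 to $G_q$ with $p=q$ and $z_+-z_-\le1$, using the case $m=1$ of Proposition 1. At most $q$ widths are left out. Taking $N$ large gives $\dim\mathcal H_\infty$. ∎

## C Polynomial activations

### C.1 Proof of Theorem 2

**Step 1. Coordinates.** Each degree-$\ell$ monomial supported in a patch is uniquely of the form $\prod_jx_{k+j}^{\mu_j}$, with $\mu\in\mathbb Z_{\ge0}^q$, $|\mu|=\ell$ and $\mu_0\ge1$. There are $D$ such multi-indices $\mu$.

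Let $B_0w=(w_1,\dots,w_{q-1},0)$. Up to a multinomial factor, the coefficients of these monomials in $F(\alpha,w)$, indexed by $k$, form the vector

$$\sum_{t\ge0}(B_0^tw)^\mu\,T^t\alpha.$$

As in Appendix B.1, the values of $F$ span $D$ copies of $A$, and this space splits over frequencies. By Lemma 2 with $p=q-1$, it suffices to prove

$$r:=r_{F_\rho}(N)\ge\min\{Nq,D\}$$

for a single eigenvalue $\rho$. The reverse inequality is the parameter count.

Let $P_j$ be the space of forms of degree $j$ on $\mathbb C^q$. For a nilpotent matrix $B$, a linear form $\xi$ and $g\in P_{\ell-1}$, define

$$\lambda_g(w)=\sum_{t=0}^{q-1}(\xi g)(B^tw).$$

Take $\xi=w_0$ and $B=\rho^{1/\ell}B_0$. Then the $\lambda_g$ are the linear combinations of the coordinates of $F_\rho$. By Euler's identity, $r$ is the rank, at general points $p_1,\dots,p_N$, of the map

$$P_{\ell-1}\to(\mathbb C^q)^N,\qquad g\mapsto\big(\nabla\lambda_g(p_i)\big)_{i\le N}.\tag{7}$$

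**Step 2. Replacing the shift by any nilpotent matrix.** Call $(B,\xi)$ *cyclic* if $\xi,\xi B,\dots,\xi B^{q-1}$ are linearly independent. In the coordinates $\xi(B^jw)$, every cyclic pair becomes $(B_0,w_0)$. The pair in Step 1 is cyclic, so (7) has general rank $r$ for every cyclic pair.

The nilpotent matrices form an irreducible variety, since they are the conjugates of the strictly upper triangular matrices. Cyclic pairs form a nonempty Zariski-open subset of all pairs, and are therefore dense. By semicontinuity, (7) has rank at most $r$ for *every* nilpotent $B$, every $\xi$ and all points $p_i$. We may thus choose these freely to bound $r$ from below.

**Step 3. Expansion around $B=0$.** Assume $\xi(p_i)\ne0$ for all $i$. By Euler's identity, a form $\lambda\in P_\ell$ has zero gradient at $p_i$ if and only if $\lambda/\xi$ does. So we may replace $\lambda_g$ by $\lambda_g/\xi$ in (7) without changing the rank.

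Replace also $B$ by $\varepsilon^{1/\ell}B$. The map becomes $J_0+\varepsilon J_1+O(\varepsilon^2)$, where

$$J_0g=(\nabla g(p_i))_i,\qquad J_1g=(\nabla\phi_g(p_i))_i,\qquad\phi_g(w)=\frac{\xi(Bw)\,g(Bw)}{\xi(w)}.$$

Let $\bar J_1:\ker J_0\to\operatorname{coker}J_0$ be induced by $J_1$. In bases where $J_0=\operatorname{diag}(I,0)$, the Schur complement of the upper left block is $\varepsilon\bar J_1+O(\varepsilon^2)$. Hence

$$r\ge\operatorname{rank}J_0+\operatorname{rank}\bar J_1.\tag{8}$$

By Theorem A in degree $\ell-1$, the first term already equals $\min\{Nq,D\}$ at general points, except in the cases of the next two steps.

**Step 4. The case $\ell=3$, $2\le N\le q-1$.** Choose linearly independent $p_1,\dots,p_N$ and a complement $W$ of their span, of dimension $k=q-N$. Restriction to $W$ identifies $\ker J_0$ with the quadratic forms on $W$. Thus

$$\operatorname{rank}J_0=D-\tbinom{k+1}2=Nq-\tbinom N2.$$

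Let $s=\min\{N-1,k\}$. Choose $u_1,\dots,u_N\in W$ with $u_1=0$ and $u_2,\dots,u_{s+1}$ linearly independent. Define $Bp_i=u_i$ and $B|_W=0$, so that $B^2=0$. Choose $\xi$ such that $\xi(p_i)=1$ for all $i$ and the numbers $c_i=\xi(u_i)$ are distinct for $i\le s+1$.

The functional

$$R_{ij}(\phi)=\partial_{p_j}\phi(p_i)-\partial_{p_i}\phi(p_j)$$

depends only on the gradients of $\phi$ at the points, and it vanishes on quadratic forms. It therefore defines a functional on $\operatorname{coker}J_0$. Writing $g(\cdot,\cdot)$ for the bilinear form of $g$, we compute

$$\partial_{p_j}\phi_g(p_i)=(c_j-c_i)\,g(u_i)+2c_i\,g(u_i,u_j),$$

and so

$$R_{ij}(\phi_g)=(c_j-c_i)\,g(u_i-u_j).$$

The $\binom{s+1}2$ values $g(u_i-u_j)$, for $i<j\le s+1$, determine the restriction of $g$ to an $s$-dimensional subspace of $W$. Hence $\operatorname{rank}\bar J_1\ge\binom{s+1}2$. By (8), $r\ge Nq$ if $s=N-1$, and $r\ge D$ if $s=k$.

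**Step 5. The four sporadic cases.** These are

$$(\ell,q,N)=(4,5,7),\ (5,3,5),\ (5,4,9),\ (5,5,14).$$

Take general points $p_i$, and any $\xi$ that vanishes at none of them. By Theorem A, $\operatorname{rank}J_0=D-1<Nq$. So $\ker J_0$ is spanned by one form $g_0$, and there is a nonzero functional $R$ on $(\mathbb C^q)^N$ that vanishes on the image of $J_0$. Write $R(\phi)$ for its value on $(\nabla\phi(p_i))_i$.

None of these triples is exceptional in degree $\ell$. The dimensions of $P_\ell$ are $70,21,56,126$, while the values of $Nq$ are $35,15,36,70$. By Theorem A, the map $\lambda\mapsto(\nabla(\lambda/\xi)(p_i))_i$ from $P_\ell$ is therefore onto.

Powers of linear forms span $P_\ell$, so $R(\zeta^\ell/\xi)\ne0$ for a general linear form $\zeta$. A general $\zeta$ also does not divide $\xi g_0$. We can thus choose a vector $v$ with $\zeta(v)=0$ and $\xi(v)g_0(v)\ne0$.

Set $Bw=\zeta(w)v$. Then $B^2=0$, and

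$$R(\phi_{g_0})=\xi(v)\,g_0(v)\,R(\zeta^\ell/\xi)\ne0.$$

Hence $\bar J_1\ne0$, and (8) gives $r\ge D$. ∎

### C.2 Proof of Corollary 1

On $\mathbb R^d$, Theorem 2 gives

$$N_*\le\frac{mD}{m+q-1}+\min\{m,q\}.$$

The equality $\mathcal H_N=\mathcal H_\infty$ survives restriction to the hypercube, so the bound holds there too.

On either domain, counting multilinear monomials gives $\dim\mathcal H_\infty\ge m\binom{q-1}{\ell-1}$. Hence

$$N_*\ge\frac{m}{m+q-1}\binom{q-1}{\ell-1}.$$

Both $D$ and $\binom{q-1}{\ell-1}$ equal $(1+O(1/q))\,q^{\ell-1}/(\ell-1)!$. The additive term $\min\{m,q\}$ has relative size at most $2q/D$, which is $O(1/q)$ for $\ell\ge3$. ∎

### C.3 Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* In the coordinates of Appendix C.1, a globally pooled network is a linear combination of the vectors $\Phi_\ell(w_i)\in\mathbb C^D$.

**Step 1. The autocorrelation variety.** Let $w\ne0$, and let $w_i$ and $w_j$ be its first and last nonzero entries. The coordinate $\sum_tw_t^{\ell-1}w_{t+j-i}$ of $\Phi_\ell(w)$ equals $w_i^{\ell-1}w_j\ne0$. So $\Phi_\ell$ defines a morphism $\mathbb P^{q-1}\to\mathbb P^{D-1}$. Its image $X$ is irreducible and spans $\mathbb P^{D-1}$.

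The coordinates of $\Phi_\ell(w)$ include $w_0w_{q-1}$ times every monomial of degree $\ell-2\ge1$. As in [BBLLS19, Section 4], they determine $w$ up to scale when $w_0w_{q-1}\ne0$. The morphism is therefore one-to-one over a dense open subset of $X$, and $\dim X=q-1$.

**Step 2. The Gauss map.** A line in $X$ through a general point would be the birational image of a curve $C\subset\mathbb P^{q-1}$. Its degree would be $\ell\deg C>1$, which is impossible. General fibers of the Gauss map are linear spaces, so they are points. The Gauss map of $X$ is thus nondegenerate.

**Step 3. Conclusion.** By Theorem 2 and Terracini's lemma, the $(N+1)$-st secant variety of $X$ has dimension $(N+1)q-1$. Theorem C shows that a general $f$ lies in a unique $(N-1)$-plane spanned by $N$ points of $X$.

Since $N\le D-q$, the trisecant lemma shows that this plane meets $X$ only in those points. They are linearly independent, so the summands are unique. Step 1 recovers each filter up to scale. ∎

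*Proof of Corollary 2.* For $\ell=3$, the condition $(K+1)q\le D$ is $K\le(q-1)/2$. By Theorem 3, the third-order mixture determines the summands $\gamma_i\Phi_3(z_i)$, and hence the real vectors $y_i=\gamma_i^{1/3}z_i$.

The second-order mixture equals $\sum_i\gamma_i^{1/3}\Phi_2(y_i)$. The values of $\Phi_2$ span $\mathbb C^q$, so the $K\le q$ general vectors $\Phi_2(y_i)$ are linearly independent. This determines the $\gamma_i$, and then the $z_i$. ∎

## D Technical background on secant varieties

The $N$-th secant variety of a projective variety $X$ is the closure of the union of the spans of $N$ points of $X$. All statements below are over $\mathbb C$.

**Theorem A** ([AH95]; see also [BO08]). *For $j\ge1$ and general $p_1,\dots,p_N\in\mathbb C^q$, the map $g\mapsto(\nabla g(p_i))_i$ on $P_j$ has rank $\min\{Nq,\dim P_j\}$, except in the following cases:*

- *$j=2$ and $2\le N\le q-1$;*
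- *$(j,q,N)\in\{(3,5,7),(4,3,5),(4,4,9),(4,5,14)\}$, where the rank is $\dim P_j-1$.*

**Theorem B** ([CGG11, Theorem 4.1]). *The sum of $a$ general tangent spaces to the cone of rank-one tensors in $(\mathbb C^2)^{\otimes k}$ has dimension $\min\{a(k+1),2^k\}$, except for $(k,a)=(4,3)$, where it is $14$.*

**Theorem C** ([MaM24, Theorem 1.5]). *Let $X\subset\mathbb P^{D-1}$ be irreducible of dimension $n$, contained in no hyperplane, and with nondegenerate Gauss map. Suppose $(N+1)(n+1)\le D$ and the $(N+1)$-st secant variety has dimension $(N+1)(n+1)-1$. Then a general point of the $N$-th secant variety lies in a unique $(N-1)$-plane spanned by $N$ points of $X$.*

We also use three classical facts about an irreducible variety $X$ contained in no hyperplane [CC02, Z93].

1. **Terracini's lemma.** The cone over the $N$-th secant variety has the same dimension as the sum of $N$ general tangent spaces to the cone over $X$.
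2. **Linearity of Gauss fibers.** The closure of a general fiber of the Gauss map $x\mapsto T_xX$ is a linear space. The map is called nondegenerate when this fiber is a point.
3. **Trisecant lemma.** If $N\le\operatorname{codim}X$, the span of $N$ general points of $X$ meets $X$ only in those points.
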